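# Error distributions for Quasi-Monte Carlo at nearly minimal discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoogland and Kleiss proposed to assess a Quasi-Monte Carlo error by its distribution over all $N$-point sets of a given discrepancy $s$. They obtained a formula for this distribution by a formal expansion at fixed $s$. We determine it rigorously, for power-law mode strengths in any dimension, while $s$ falls with $N$ to within a power of $\log N$ of its smallest possible value. The results are uniform over all square-integrable integrands. The error is Gaussian with the predicted width if and only if an explicit Lindeberg condition holds.

## 1 Introduction

A confidence level for a Quasi-Monte Carlo result presupposes an ensemble of point sets. Hoogland and Kleiss [1] take $N$ independent uniform points and condition them on the value $s$ of a quadratic discrepancy. Summing the leading terms in $1/N$, they express the error distribution as one contour integral, their *master formula*. They find Gaussian limits for uniform mode strengths and for a one-dimensional model, conjecture that this behaviour persists, and ask for an extension to more realistic models in higher dimension.

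In that calculation $s$ is held fixed as $N\to\infty$, so the error still decreases as $N^{-1/2}$. A better rate requires $s\to0$. For the best point sets $s$ is a negative power of $N$. The conditioning is then on an extremely rare event, and a limit taken at fixed $s$ gives no information.

Later work studied the distribution of the discrepancy itself and its formal $1/N$ expansion [2,3]. Closest to our subject, Kleiss and Lazopoulos [4] obtained the variance in Eq. (5) below, using a saddle-point approximation to the leading order in $1/N$. The rigorous results that we know concern other ensembles. Brownian motion conditioned on a small $L^2$ norm, which corresponds to taking $N=\infty$ first, is treated in [5]. For Gibbs ensembles there are concentration bounds for bounded kernels [6], and a central limit theorem for square-integrable test functions at fixed mean-field temperature, the analogue of fixed $s$ [7]. Fluctuations of logarithmic gases at lower temperatures are studied in [8,9].

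Here we keep the exact constraint of [1] and let $s$ range down to its minimal order, up to a logarithmic factor. We find the mean square error and the limit law for every square-integrable integrand. The law contains a term that is absent from the master formula, and we determine exactly when this term vanishes.

Several ideas in the proof are borrowed. Expanding around a screened interaction comes from the theory of Debye screening [10], and solving correlation equations by contraction is the Kirkwood–Salsburg method [11]. The symmetrization in section 6 is in the manner of [12]. Removing a Gibbs weight by a local limit theorem is classical.

Section 2 describes the discrepancies and the ensemble, and section 3 states the result. Sections 4 to 7 contain the proof. Section 8 returns to the one-dimensional model of [1], and section 9 treats classes of integrands in any dimension.

## 2 Notation and definitions

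We integrate over $K=[0,1)^D$, regarded as a torus, and put $e_n(x)=e^{2\pi i n\cdot x}$. Sums and products over $n$ run over $\mathbb Z^D\setminus\{0\}$. The integrand is a real, non-constant function $f\in L^2(K)$. We write it and its integration error as
$$f=J_1+\sum_n v_ne_n,\qquad \eta=\frac1N\sum_{k=1}^Nf(x_k)-J_1 .$$
The discrepancy is
$$D_N=\frac1N\sum_{k,l=1}^N\beta(x_k-x_l),\qquad \beta=\sum_n\lambda_ne_n ,$$
where $\lambda_n$ is the squared strength $\sigma_n^2$ of [1]. We assume that $\lambda_n=\lambda(n)$ for a smooth even function on $\mathbb R^D$ with
$$\lambda(\xi)\ge c(1+|\xi|)^{-2\alpha},\qquad|\nabla^k\lambda(\xi)|\le C_k(1+|\xi|)^{-2\alpha-k}\quad(k\ge0),\qquad \rho:=\frac{2\alpha}{D}>1. \tag{1}$$
When $\alpha=1$, which forces $D=1$, we admit only the model $\lambda_n=n^{-2}$ of [1]. In particular, every summable power law $\lambda_n=|n|^{-2\alpha}$ is included.

Positivity of the Fejér kernel gives $N^2+\sum_{0<|n|_\infty<r}|\sum_ke_n(x_k)|^2\ge Nr^D$. Taking $r=\lceil(2N)^{1/D}\rceil$ yields the familiar bound
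$$D_N\ge cN^{1-\rho}. \tag{2}$$
Regular grids attain this order.

The ensemble of [1] has density proportional to $\delta(D_N-s)$. We define the law of $\eta$ in it by conditioning independent uniform points on $|D_N-s|\le\Delta$ and taking the weak limit $\Delta\downarrow0$ at fixed $N$. The existence of this limit is part of our result. Averages over it are written $\langle\cdot\rangle_s$, while $\mathbb E$ refers to independent points.

By translation invariance each conditioned point is uniform. Hence $\eta^2$ is uniformly integrable as $\Delta\downarrow0$, and different modes are uncorrelated:
$$\langle\eta\rangle_s=0,\qquad\langle\eta^2\rangle_s=\sum_n|v_n|^2\,\Xi_n,\quad\text{with $\Xi_n$ independent of $f$.} \tag{3}$$

For $\operatorname{Re}z>0$ and $\tau>0$ let
$$S(z)=\sum_n\frac{\lambda_n}{1+z\lambda_n},\qquad B(z)=\sum_n\frac{|v_n|^2}{1+z\lambda_n},\qquad f_\tau=\sum_n\frac{v_ne_n}{1+\tau\lambda_n}.$$
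The master formula predicts that $\langle e^{iy\sqrt N\eta}\rangle_s$ is approximately
$$\Phi_s(y)=\frac{\int dz\;e^{zs/2-y^2B(z)/2}\prod_n(1+z\lambda_n)^{-1/2}}{\int dz\;e^{zs/2}\prod_n(1+z\lambda_n)^{-1/2}},$$
with integration along any line $\operatorname{Re}z=\tau$. The integration variable of [1] is $-z/2$. For small $s$, define $\tau_s$ by $S(\tau_s)=s$. By (1), $S(\tau)\asymp\tau^{1/\rho-1}$ for $\tau\ge1$. Finally, for real $\omega$ we set
$$Y_\tau=\eta\sqrt{\frac N{B(\tau)}},\qquad\phi=\frac{\omega f_\tau}{\sqrt{NB(\tau)}},\qquad\Psi_\tau(\omega)=N\int_K\Big(e^{i\phi}-1-i\phi+\frac{\phi^2}2\Big). \tag{4}$$

## 3 The error distribution

**Theorem.** *There is a number $A=A(\alpha,D)$ with the following property. Let $N\to\infty$, and let $s=s_N$ converge to $s_0\in[0,\infty)$ subject to*
$$s\ge N^{1-\rho}(\log N)^A .$$
*Then for large $N$ the law of $\eta$ at discrepancy $s$ exists for every $f$. If $s_0=0$, statements (a)–(c) hold with $\tau=\tau_s$.*

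*(a) Uniformly in $f$,*
$$\langle\eta^2\rangle_s=\frac{1+o(1)}N\sum_n\frac{|v_n|^2}{1+\tau\lambda_n}. \tag{5}$$

*(b) Uniformly in $f$ and in bounded $\omega$,*
$$\langle e^{i\omega Y_\tau}\rangle_s=e^{-\omega^2/2+\Psi_\tau(\omega)}+o(1), \tag{6}$$
*whereas the master formula gives $\Phi_s\big(\omega/\sqrt{B(\tau)}\big)=e^{-\omega^2/2}+o(1)$.*

*(c) Let $f$ be fixed or depend on $N$. Then $Y_\tau$ converges in law to a standard Gaussian if and only if*
$$\frac1{B(\tau)}\int_{|f_\tau|>\delta\sqrt{NB(\tau)}}f_\tau^2\longrightarrow0\qquad\text{for every }\delta>0. \tag{7}$$

*(d) If $s_0>0$, then $\langle e^{iy\sqrt N\eta}\rangle_s\to\Phi_{s_0}(y)$ for every fixed $f$ and $y$.*

By (2), the range of $s$ is optimal apart from the logarithm. Eq. (6) says that the error behaves as the classical Monte Carlo error of the high-frequency part $f_\tau$, plus an independent Gaussian of variance $(B(\tau)-\|f_\tau\|_2^2)/N$.

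We now prepare the proof. Throughout, $N$ is large, and
$$L=\lceil\log N\rceil,\qquad\tau\ge1,\qquad\epsilon=\frac{\tau^{1/\rho}}N\le L^{-A'},\qquad z=\tau(1+it),\qquad t_0=\epsilon^{-\gamma}.$$
Here $\gamma$ is fixed with $\rho/(1+\rho)<\gamma<\rho/2$, and $A'$ is sufficiently large in terms of $\alpha$ and $D$. Note that $\tau,t_0\le N^C$. The variable $\omega$ stays in a fixed bounded interval. Constants may depend on this interval and on $\lambda$, but not on $N,\tau,t$ or $f$. A quantity is *negligible*, written $O(N^{-\infty})$, if it is $O(N^{-k})$ for every $k$. We put $\kappa=\lceil2\alpha\rceil$.

**Lemma 1.** *(i) The function $\beta$ is Hölder continuous and smooth away from $0$, with $|\nabla^\kappa\beta(x)|\le C|x|^{2\alpha-D-\kappa}$.*

*(ii) There is $q\in(1,2]$ such that, for $h\le\frac12$, the function $\beta_h(x)=h^{D-2\alpha}\beta(hx)$ on $[-1,1]^D$ is a polynomial of degree less than $\kappa$ plus a function whose gradient has $L^q$ norm at most $C$.*

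*(iii) For $\operatorname{Re}z>0$ and $|z|>\frac14$, the screened kernel $\Gamma_z=\sum_n\frac{z\lambda_n}{1+z\lambda_n}e_n$ satisfies $\|\Gamma_z\|_\infty\le C|z|^{1/\rho}$ and $\|\Gamma_z\|_1\le C$.*

*Proof.* Split $\beta$ smoothly into pieces $\beta^{(j)}$ with frequencies $|n|\asymp2^j$. By (1) and Poisson summation,
$$|\nabla^k\beta^{(j)}(x)|\le C_{k,k'}2^{j(k+D-2\alpha)}(1+2^j|x|)^{-k'}\quad\text{for all }k,k'.$$
Summation over $j$ gives (i).

In (ii), the rescaled pieces with $2^jh\le1$ have $\kappa$-th derivatives of bounded sum, and we subtract their Taylor polynomial. The other pieces have gradients of $L^q$ norm $O((2^jh)^{1+D-2\alpha-D/q})$. These are summable for $q$ near 1, because $2\alpha>1$.

The first bound in (iii) follows from $|1+z\lambda|\ge\max(1,|z|\lambda)$. Let $g=z\lambda/(1+z\lambda)$ and $n_0=|z|^{1/2\alpha}$. On the $j$-th dyadic shell, the $k$-th derivatives of $1-g$ are $O(2^{-jk}(2^j/n_0)^{2\alpha})$, and those of $g$ are $O(2^{-jk}(n_0/2^j)^{2\alpha})$. Thus $g$, minus a smooth cutoff at frequency $n_0$, is a sum of pieces whose kernels have $L^1$ norm $O(\min(2^j/n_0,n_0/2^j)^{2\alpha})$. Sum these, periodize, and remove the zero mode. ∎

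Let $\mathcal E$ be the real Hilbert space of distributions on $K$, modulo constants, with norm $\|a\|^2=\frac\tau N\sum_n\lambda_n|a_n|^2$. Put $\mu_k=\delta_{x_1}+\dots+\delta_{x_k}$. Then
$$(\delta_x,\delta_y)=\frac\tau N\beta(x-y),\qquad\|\mu_N\|^2=\tau D_N,\qquad\int_K\delta_x\,dx=0 .$$
For functions on $\mathcal E$, let $T_a$ denote translation by $a$ and $\partial_a$ the derivative along $a$. We abbreviate $T_x=T_{\delta_x}$ and $\partial_x=\partial_{\delta_x}$. For $X=(x_1,\dots,x_k)$ we write $\partial_X=\partial_{x_1}\cdots\partial_{x_k}$.

With $\phi$ as in (4), let $b=N\phi\in\mathcal E$. Comparing Fourier coefficients, we have
$$\omega Y_\tau=\sum_k\phi(x_k)+(b,\mu_N),\qquad N\|\phi\|_2^2+\|b\|^2=\omega^2 .$$
Our generating function is
$$\mathcal Z_k(a)=\mathbb E\Big[e^{i\sum_{j\le k}\phi(x_j)}\,G(a+\mu_k)\Big],\qquad G(a)=\exp\Big(-\frac{1+it}2\|a\|^2+i(b,a)\Big).$$
With $Z=\mathbb E\,e^{-\tau D_N/2}$, the quantity to be computed is
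$$\mathcal F(t,\omega)=\mathcal Z_N(0)/Z=Z^{-1}\,\mathbb E\,e^{-zD_N/2+i\omega Y_\tau}.$$
Since $Z$ can be almost exponentially small in $N$, all estimates must be made relative to it.

## 4 Smoothness of the generating function

For a compactly supported sub-probability measure $Q$ on $\mathcal E$, put
$$Z^*(Q)=\sup_{a\in\mathcal E}\int e^{-\|a+\mu\|^2/2}\,Q(d\mu).$$
Let $Q_k$ be the law of $\mu_k$, and $Z_k^*=Z^*(Q_k)$. We identify $\mu_k$ with the unordered point set.

**Lemma 2.** *The supremum is attained at some $a^*$, and $a^*+\mu$ has mean zero under the weight $e^{-\|a^*+\mu\|^2/2}Q(d\mu)$. Moreover,*
$$Z^*(Q)\,Z^*(Q')\le Z^*(Q*Q')\le Z^*(Q).$$

*Proof.* Projecting $-a$ onto the closed convex hull of the support, which is compact, does not decrease the integral. So a maximizer exists, and the gradient vanishes there. The upper bound is immediate. For the lower bound, evaluate at the sum of the two maximizers $a^*$ and $a'^*$. The cross term $(a^*+\mu,a'^*+\mu')$ has mean zero under the product of the two weights, and Jensen's inequality applies. ∎

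Divide $K$ into cubes of side $h$, and put
$$\nu=Nh^D,\qquad\Lambda=\frac\tau Nh^{2\alpha-D}=\epsilon^\rho\nu^{\rho-1}.$$
On each cube take Lagrange interpolation of degree less than $\kappa$ in each variable, with equidistant nodes $y_i$ and basis polynomials $\ell_i$. Its error on $e_n$ is at most $C\min(1,|n|h)^\kappa$. Therefore
$$\delta_y=\pi(y)+r(y),\qquad\pi(y)=\sum_i\ell_i(y)\delta_{y_i},\qquad\|r(y)\|^2\le C\Lambda .$$
Let $U$ be the union of one or two of the cubes, not necessarily adjacent. Let $Q_j^U$ be the law of $\mu_j$ for points uniform in $U$.

**Lemma 3.** *Suppose $\nu\ge L$ and $\Lambda\nu^2\le1$. For $j\le3\nu$, the support of $Q_j^U$ is covered by $N^C$ balls of radius $C$. For $l\le\nu/2$ and $k\in\{N-1,N\}$ there is a decomposition*
$$Q_k=Q_l^U*Q'+Q'',\qquad Z^*(Q')\le N^CZ_k^*,\qquad Z^*(Q'')\le N^Ce^{-c\nu}Z_k^* .$$

*Proof.* The remainders $r$ of $j$ points have a sum of norm at most $C$. The sum of their parts $\pi$ lies in a ball of radius $N^C$ in a space of bounded dimension. This gives the covering, and hence $Z^*(Q_j^U)\ge N^{-C}$.

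Let $Q''$ be the part of $Q_k$ with fewer than $l$ points in $U$. The other part has the form $Q_l^U*Q'$, and Lemma 2 bounds $Z^*(Q')$.

Let $p_j$ be the probability of $j$ points in $U$, and let $j_0$ be the most probable value. Then $l\le j_0\le3\nu$ and $p_{j_0}\ge1/(N+1)$. Let $Z^{\rm out}_j$ be the value of $Z^*$ for $j$ points uniform outside $U$. By Lemma 2 it is non-increasing in $j$, and
$$p_{j_0}Z^*(Q^U_{j_0})\,Z^{\rm out}_{k-j_0}\le Z_k^*.$$
Chernoff's bound now gives
$$Z^*(Q'')\le\sum_{j<l}p_jZ^{\rm out}_{k-j}\le e^{-c\nu}Z^{\rm out}_{k-j_0}\le N^Ce^{-c\nu}Z_k^* .\qquad∎$$

Thus a few points in $U$ can be made independent of all the others at polynomial cost. We use them to smooth $\mathcal Z_k$.

**Proposition 4.** *For $|t|\le t_0$, $k\in\{N-1,N\}$ and $X\in K^j$ with $0\le j\le L+1$,*
$$\sup_{a\in\mathcal E}|\partial_X\mathcal Z_k(a)|\le2L^{-2j}Z_N^* .$$

*Proof.* Choose $h$ with $\nu\asymp L^9$, and put $l=\lfloor\nu/2\rfloor$ and $\bar t=|1+it|$. Since $\gamma<\rho/2$, for large $A'$ we have
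$$\nu\bar t\sqrt\Lambda\le L^{-4}. \tag{8}$$

*Step 1: three tools.* First, the analytic continuation of $G$ satisfies
$$|G(a+ia')|=\exp\big(-\tfrac12\|a-ta'\|^2+\tfrac12\bar t^{\,2}\|a'\|^2-(b,a')\big).$$
Let $W_Q$ be defined like $\mathcal Z_k$, with $Q$ in place of $Q_k$. Then $|W_Q(a+ia')|\le CZ^*(Q)$ for $\|a'\|\le1/\bar t$. By Cauchy's estimate, a group of derivatives $\partial_{d_1}\cdots\partial_{d_j}$ multiplies this bound, at real points, by at most $\prod_i(3j\bar t\|d_i\|)$. Up to three such groups may be applied together.

Second, write $\psi(d)=-i\partial_d$. If $g(\xi)=\int e^{i\sigma\cdot\xi}\hat g(d\sigma)$ for a finite measure $\hat g$, define
$$g(\psi(d_1),\dots,\psi(d_j))=\int T_{\sigma_1d_1+\dots+\sigma_jd_j}\,\hat g(d\sigma).$$
These operators commute, and their symbols $g$ multiply. Their norm on bounded functions is at most the total variation of $\hat g$. Fix a smooth $\chi$ equal to 1 on $[-1,1]$ and supported in $[-2,2]$. The function $(1-\chi(\xi))/\xi^l$ has $H^1$ norm $O(l)$, so its Fourier transform has $L^1$ norm $O(l)$. Hence, for $\Omega_0>0$,
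$$\|(1-\chi(\psi(d)/\Omega_0))W\|_\infty\le Cl\,\Omega_0^{-l}\,\|\partial_d^{\,l}W\|_\infty. \tag{9}$$

Third, for real polynomials $\mathcal P$ of bounded degree on the unit cube and real $\theta_0$,
$$\sup|e^{i\mathcal P}-e^{i\theta_0}|^2\le C\int|e^{i\mathcal P}-e^{i\theta_0}|^2. \tag{10}$$
If the oscillation of $\mathcal P$ is at most 1, this follows from equivalence of norms, after changing $\theta_0$ by a multiple of $2\pi$. Otherwise $|\int e^{i\mathcal P}|\le1-c$, by van der Corput's lemma for large oscillation and by compactness for bounded oscillation.

*Step 2: a local estimate.* Let $V$ be a product of at most $L+2$ derivatives along vectors of norm at most $N^C$. Suppose $\|d-\delta_x+\delta_{x'}\|\le\sqrt\Lambda$ for some $x,x'\in K$. We claim that
$$\|\chi'(L^3\psi(d))\,V\mathcal Z_{N-1}\|_\infty\le e^{-cL^3}Z^*_{N-1}. \tag{11}$$

Apply Lemma 3 to the cubes containing $x$ and $x'$. This gives $\mathcal Z_{N-1}=(P_0+P_1)^lW_{Q'}+W_{Q''}$, where
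$$P_0=\frac1{|U|}\int_Ue^{i\phi(y)}T_{\pi(y)}\,dy,\qquad P_1=\frac1{|U|}\int_Ue^{i\phi(y)}T_{\pi(y)}(T_{r(y)}-1)\,dy .$$
The group $V$ costs a factor $e^{CL^2}$, so the term $W_{Q''}$ satisfies (11).

Put $W_j=\binom ljP_1^jVW_{Q'}$. Each $T_r-1$ is an average of translates of $\partial_r$, and $\binom lj(Cj\bar t\sqrt\Lambda)^j\le2^{-j}$ by (8). Hence, for any $d'\in\mathcal E$,
$$\|W_j\|_\infty\le e^{CL^2}2^{-j}Z^*_{N-1},\qquad\|\partial_{d'}^{\,l}W_j\|_\infty\le e^{CL^2}2^{-j}(3l\bar t\|d'\|)^lZ^*_{N-1}.$$
As $\|P_0\|\le1$, the terms $P_0^{l-j}W_j$ with $j>l/2$ satisfy (11).

For $j\le l/2$ let $d'=d-\pi(x)+\pi(x')$, so that $\|d'\|\le C\sqrt\Lambda$. In front of $W_j$ insert the factor $\chi(4L^3\psi(d'))$, and a factor $\chi(\psi(\delta_{y_i})/N^C)$ for each node of $U$. By (8) and (9), the resulting error is at most $e^{CL^2}2^{-l}Z^*_{N-1}$.

The operator now acting on $W_j$ is a function of the boundedly many variables $\psi(d')$ and $\psi(\delta_{y_i})$. Its symbol is supported in a box of side $N^C$. Apart from the cutoffs, it equals $\chi'(L^3\psi(d))\,\mathsf p^{\,l-j}$, where
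$$\mathsf p=\frac1{|U|}\int_Ue^{i\phi+i\mathcal P},\qquad\mathcal P(y)=\sum_i\ell_i(y)\psi(\delta_{y_i}).$$
On the support, $\frac12L^{-3}\le|\mathcal P(x)-\mathcal P(x')|\le3L^{-3}$. By (10), the root mean square distance on $U$ from $e^{i\mathcal P}$ to any constant of modulus one is at least $cL^{-3}$. The root mean square of $\phi$ on $U$ is at most $|\omega|/\sqrt\nu=O(L^{-9/2})$. So $|\mathsf p|\le1-cL^{-6}$.

The symbol and its derivatives up to any fixed order are therefore at most $N^Ce^{-cL^3}$. A bound of the same form follows for the $L^1$ norm of its Fourier transform. This proves (11).

*Step 3: a chain.* Let $\Pi_d=\chi(L^3\psi(d))$, so that $\Pi_0=1$. Given $x$ and $x'$, join $0$ to $\delta_x-\delta_{x'}$ by a polygon whose vertices have the form $\delta_x-\delta_y$ and whose edges have length at most $\sqrt\Lambda$. By Hölder continuity, $N^C$ edges suffice. Along the polygon the derivative of $\Pi_d$ is $L^3\chi'(L^3\psi(d))\psi(\dot d)$. Integrating (11), we obtain
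$$\|(1-\Pi_{\delta_x-\delta_{x'}})V\mathcal Z_{N-1}\|_\infty\le e^{-cL^3}Z^*_{N-1}$$
whenever $V$ contains at most $L+1$ derivatives.

The operator $\partial_d\Pi_d$ has norm at most $CL^{-3}$. For $d_i=\delta_{x_i}-\delta_{x_i'}$ and $1\le j\le L+1$, inserting $\prod_i\Pi_{d_i}$ therefore gives
$$\|\partial_{d_1}\cdots\partial_{d_j}\mathcal Z_{N-1}\|_\infty\le\big((CL^{-3})^j+C^je^{-cL^3}\big)Z^*_{N-1}\le L^{-2j}Z^*_{N-1}.$$
Averaging over the $x_i'$ replaces $d_i$ by $\delta_{x_i}$. The case $j=0$ is trivial. The same bound holds for
$$\mathcal Z_N=\int_Ke^{i\phi(y)}T_y\mathcal Z_{N-1}\,dy. \tag{12}$$
Finally, (12) and the bound for $j=1$, at $t=\omega=0$, show that $Z_N^*\ge(1-L^{-2})Z^*_{N-1}$. ∎

## 5 The screened equations

Put $\epsilon_z=|z|^{1/\rho}/N$, and let $\mathcal D$ be the region $\operatorname{Re}z>0$, $|z|>\frac14$, $\epsilon_z<L^{-8}$. For $|t|\le t_0$ we have $\epsilon_z\le C\sqrt\epsilon$, so $z\in\mathcal D$.

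**Proposition 5.** *We have $Z\ge Z_N^*/2$. There is a holomorphic function $R$ on $\mathcal D$, depending only on $N$ and $\lambda$, which is real for real $z$ and satisfies $|R(z)|\le C|z|^{1/\rho}/L$, such that the following holds. With $\tilde S(z)=S(z)+R(z)/z$ and $|t|\le t_0$,*
$$\frac{\partial\mathcal F}{\partial t}(t,0)=-\frac{i\tau}2\tilde S(z)\,\mathcal F(t,0)+O(N^{-\infty}), \tag{13}$$
$$\mathcal F(t,\omega)=\mathcal F(t,0)\exp\Big(-\frac{\omega^2B(z)}{2B(\tau)}+\Psi_\tau(\omega)+O\Big(\frac{\omega^2}L\Big)\Big)+O(N^{-\infty}). \tag{14}$$

*Proof. Step 1: an exact identity.* Write $\theta=1/(1+it)$ and $\Gamma=\Gamma_z$. Differentiating $G$ and using the symmetry between the points, we find at any $a\in\mathcal E$
$$\partial_x\mathcal Z_N=z\,\big(\beta*(i\theta\phi-a/N)\big)(x)\,\mathcal Z_N-z\int\beta(x-y)e^{i\phi(y)}T_y\mathcal Z_{N-1}\,dy .$$
Add $z\int\beta(x-y)\partial_y\mathcal Z_N\,dy$ to both sides, and divide the $n$-th Fourier coefficient by $1+z\lambda_n$. Since $\int\Gamma=0$, the result can be written
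$$\partial_x\mathcal Z_N=\big(\Gamma*(i\theta\phi-a/N)\big)(x)\,\mathcal Z_N-\int\Gamma(x-y)\big[e^{i\phi(y)}T_y\mathcal Z_{N-1}-\mathcal Z_N-\partial_y\mathcal Z_N\big]dy. \tag{15}$$

*Step 2: a closed system.* We use formal series $P=\sum_k\int u_XP_k(dX)$. Here $u_X=u(x_1)\cdots u(x_k)$ is a monomial in commuting symbols, and $P_k$ is a symmetric complex measure on $K^k$. The norms $|P|_w=\sum_kw^k\|P_k\|_{\rm TV}$ are submultiplicative. For a family $M=(M_k)_{0\le k\le L}$ of bounded symmetric functions on $K^k$, put
$$\|M\|_w=\max_kw^{-k}\|M_k\|_\infty,\qquad M[P]=\sum_{k\le L}\int M_k\,dP_k .$$
Then $|M[P]|\le\|M\|_w|P|_w$. Define
$$I=\int\big(e^{i\phi(y)+u(y)}-u(y)\big)dy,\qquad\mathcal N_y=\frac{e^{i\phi(y)+u(y)}}I-1-u(y).$$
Division is allowed because $|I-1|_{1/2}\le\frac14$. Let $\mathcal N_y^0$ be the series for $\phi=0$. It is translation covariant and starts at degree two. We have
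$$|\mathcal N_y^0|_{1/2}\le C,\qquad|\mathcal N_y-\mathcal N_y^0|_{1/2}\le C(|\phi(y)|+\|\phi\|_1). \tag{16}$$
As $\int\phi=0$, the constant term of $\mathcal N_y$ is $e^{i\phi(y)}-1+O(\omega^2/N)$.

Fix $a$. Let $M_k(X)=\partial_X\mathcal Z_N(a)/Z_N^*$, and define $M'$ likewise from $\mathcal Z_{N-1}$. Proposition 4 and Taylor's formula give
$$T_y\partial_X\mathcal Z_{N-1}(a)/Z_N^*=M'[u_Xe^{u(y)}]+O(L^{-2L}).$$
By (12), $\int\partial_y\,dy=0$ and linearity, it follows that $M[P]=M'[PI]+O(2^LL^{-2L}|P|_{1/2})$. Taking $P=u_Xe^{i\phi(y)+u(y)}/I$, we obtain
$$e^{i\phi(y)}T_y\partial_X\mathcal Z_{N-1}(a)/Z_N^*=M\big[u_X(1+u(y)+\mathcal N_y)\big]+O(2^LL^{-2L}). \tag{17}$$

From now on $w=1/L$, so that $\|M\|_w\le2$. Apply $\partial_X$ to (15) and insert (17). Since $(2/L)^L$ is negligible, we have, in the norm $\|\cdot\|_w$,
$$M=M_0\mathbf 1+\mathcal LM+\Sigma+O(N^{-\infty}). \tag{18}$$
Here $\mathbf 1=(1,0,\dots,0)$ and $(\mathcal LM)_0=\Sigma_0=0$. The components of order $k+1$ are the symmetrizations in $(x,X)$ of
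$$\mathcal LM:\quad-\frac1N\sum_{j=1}^k\Gamma(x-x_j)M_{k-1}(X\setminus x_j)-\int\Gamma(x-y)M[u_X\mathcal N_y^0]\,dy,$$
$$\Sigma:\quad\big(\Gamma*(i\theta\phi-a/N)\big)(x)\,M_k(X)-\int\Gamma(x-y)M[u_X(\mathcal N_y-\mathcal N_y^0)]\,dy .$$

By Lemma 1(iii), the norm of $\mathcal L$ for a weight $w'\le\frac14$ is at most $C(L\epsilon_z/w'^2+w')$. This is $O(1/L)$ both for $w'=w$ and for $w'=w_0:=L\sqrt{\epsilon_z}$. So the reference family
$$M^0=\sum_{j\ge0}\mathcal L^j\mathbf 1$$
satisfies $\|M^0\|_{w_0}\le2$. It is translation invariant, holomorphic on $\mathcal D$, and real for real $z$. Also $M^0_1=0$, because $\int\Gamma=0$. Eq. (18) becomes
$$M=M_0M^0+\Sigma+\mathcal L(1-\mathcal L)^{-1}\Sigma+O(N^{-\infty}). \tag{19}$$

*Step 3: the maximizer.* Take $t=\omega=0$, and let $a=a^*$ be the maximizer for $Q_N$. Then $M_1=0$. With $g=\Gamma*a^*/N$ we have $\Sigma_1=-g$ and $\|\Sigma\|_w\le2L\|g\|_\infty$. The first component of (19) gives
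$$\|g\|_\infty\le(C/L)\|g\|_\infty+O(N^{-\infty}),$$
so $g$ is negligible. Hence $a_n^*$ is negligible for $|n|$ below any fixed power of $N$. By Lemma 2, $|a_n^*|\le N$ for all $n$. Together these give $\|a^*\|\le1$. Jensen's inequality and the mean-zero property in Lemma 2 now yield $Z\ge Z_N^*e^{-\|a^*\|^2/2}\ge Z_N^*/2$.

*Step 4: dependence on $t$.* Take $a=0$ and $\omega=0$, so that $\Sigma=0$. From $\sum_k(\partial_{x_k}G)(\mu_N)=-zD_NG(\mu_N)$ we get
$$z\frac d{dz}\mathcal Z_N(0)=\frac N2\int T_x\partial_x\mathcal Z_{N-1}(0)\,dx .$$
Now $\Gamma(0)=zS(z)$. Thus (17), (19) and Step 3 give (13), with
$$R(z)=-\Gamma(0)-NM^0\big[u(x)^2+u(x)\mathcal N_x^0\big].$$
The equation $M^0=\mathbf 1+\mathcal LM^0$ shows that $M_2^0(x,x)=-\Gamma(0)/N+O(w_0^3)$. Hence
$$|R|\le CNw_0^3=C|z|^{1/\rho}L^3\sqrt{\epsilon_z}\le C|z|^{1/\rho}/L .$$

*Step 5: dependence on $\omega$.* Take $a=0$ and put $g_0=|\Gamma|*|\phi|+\|\phi\|_1$. Since $\|\Gamma\|_2^2\le CN\epsilon_z$, we have $\|g_0\|_\infty\le C\sqrt{\epsilon_z}$ and $\|g_0\|_2\le C|\omega|/\sqrt N$.

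Call a family $H$ *dominated by* $g\ge0$ if $|H_k(X)|\le w^k\sum_{j\le k}g(x_j)$ for all $k$. By (16), $\Sigma$ is dominated by $CL\|M\|_wg_0$. In particular $\|\Sigma\|_w=o(\|M\|_w)$, and (18) gives
$$\|M\|_w\le2|M_0|+O(N^{-\infty}).$$

If $H$ is dominated by $g$, translation covariance of $\mathcal N^0$ gives
$$|H[u_X\mathcal N_y^0]|\le w^k\Big(Cw^2\sum_{j\le k}g(x_j)+(\varrho*g)(y)\Big),$$
where $\varrho$ is a positive measure of mass $O(w^2)$. It follows that $\mathcal LH$ is dominated by $Cwg+w^{-1}|\Gamma|*\varrho*g$, whose $L^2$ norm is at most $(C/L)\|g\|_2$.

We apply this to the Neumann series in (19), and use (16) together with
$$\|\Gamma*(e^{i\phi}-1-i\phi)\|_2\le\|\Gamma\|_2\|\phi\|_2^2 .$$
Up to errors of $L^2$ norm at most $C|\omega||M_0|/(L\sqrt N)+O(N^{-\infty})$, the outcome is
$$M_1=-i(1-\theta)(\Gamma*\phi)M_0,\qquad M[\mathcal N_y]=\big(e^{i\phi(y)}-1+\text{const}\big)M_0. \tag{20}$$

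Next, $(b,\mu)G(\mu)=\theta\,(i\|b\|^2G-\partial_bG)(\mu)$ and $\partial_b=N\int\phi(y)\partial_y\,dy$. Therefore, at $a=0$,
$$\omega\frac{\partial\mathcal Z_N}{\partial\omega}=iN\int\phi(y)\big[e^{i\phi(y)}T_y\mathcal Z_{N-1}-\theta\,\partial_y\mathcal Z_N\big]dy-\theta\|b\|^2\mathcal Z_N .$$
Insert (17) and (20). Constants drop out, since $\int\phi=0$. We find that $\omega\,\partial M_0/\partial\omega$ equals $|\omega|\,O(N^{-\infty})$ plus
$$\Big[N(1-\theta)^2\!\int\phi\,(\Gamma*\phi)-N\|\phi\|_2^2-\theta\|b\|^2+\omega\Psi_\tau'(\omega)+O(\omega^2/L)\Big]M_0 .$$
The first three terms sum to $-\omega^2B(z)/B(\tau)$. To see this, apply the identity
$$1+\theta x-\frac{(1-\theta)^2x}{\theta+x}=\frac{(1+x)^2}{1+x/\theta}$$
to each mode, with $x=\tau\lambda_n$. The whole bracket is $O(\omega^2)$, so integration in $\omega$ gives (14). ∎

## 6 The tails of the contour integral

The exact constraint $D_N=s$ also requires control of $|t|>t_0$. For an event $\Omega$, let $\mathcal F_\Omega$ be $\mathcal F$ with the indicator of $\Omega$ inserted in the expectation.

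**Proposition 6.** *There is an event $\Omega\supset\{D_N<cN\}$ such that $\mathcal F-\mathcal F_\Omega$ and $\int_{|t|\ge t_0}|\mathcal F_\Omega|\,dt$ are negligible, and*
$$\int_{|t|\ge T}|\mathcal F_\Omega(t,\omega)|\,dt\le N^CT^{-1/2}\qquad(T\ge1). \tag{21}$$

*Proof. Step 1: a bilinear bound.* Suppose a part of $Q_N$ has the form $Q^{(1)}*Q^{(2)}*Q'$. Here $Q^{(i)}$ is the law of a sum $\zeta_i$ of point masses, with support covered by $N^C$ balls of radius $C$. Let $\Theta$ be the norm of the operator with kernel $e^{-it(\zeta_1,\zeta_2)}$ from $L^2(Q^{(1)})$ to $L^2(Q^{(2)})$. We claim that this part contributes at most $N^C\Theta$ to $|\mathcal F|$.

Partition each support into $N^C$ cells, on which $\zeta_i=a_i+\xi_i$ with $a_i$ fixed and $\|\xi_i\|\le C$. Fix two cells and the remaining points $\mu'$, and put $a=\mu'+a_1+a_2$. The integrand has the form
$$e^{-\|a\|^2/2}\,g_1(\zeta_1)g_2(\zeta_2)\,e^{-(\xi_1,\xi_2)}e^{-it(\zeta_1,\zeta_2)},\qquad|g_i|\le e^{-(a,\xi_i)} .$$
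Expansion in tensor powers shows that the factor $e^{-(\xi_1,\xi_2)}$ increases the operator norm by at most a constant factor. The integral over the two cells is therefore at most
$$C\Theta e^{-\|a\|^2/2}\big(\|g_1\|_2^2+\|g_2\|_2^2\big)\le C\Theta\sum_i\mathbb E\,e^{-\|a+2\xi_i\|^2/2}.$$
Integration over $\mu'$ gives at most $C\Theta Z^*(Q')$. By Lemma 2 and Proposition 5, $Z^*(Q')\le N^CZ$. The claim follows.

*Step 2: $\mathcal F$ is negligible uniformly in $|t|\ge t_0$.* Choose $h$ with $c\le\Lambda\nu^2\le1$, so that $\nu\asymp\epsilon^{-\rho/(1+\rho)}$. Apply Lemma 3 to one cube $U$, with $l=2p$ and $p=\lfloor\nu/4\rfloor$. The part $Q''$ is negligible. By Step 1, it remains to show that $\Theta$ is negligible for two groups of $p$ points in $U$.

Bounding the operator norm by the Schatten 4-norm gives $\Theta^4\le\mathbb E\,e^{it(\sigma_1,\sigma_2)}$. Here each $\sigma_i$ is a sum of $p$ dipoles $\delta_y-\delta_{y'}$, with all points independent and uniform in $U$. Let $\mathcal J(t;p_1,p_2)$ be the same expectation when the numbers of dipoles are Poisson with means $p_1$ and $p_2$. It is symmetric in $p_1,p_2$, and
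$$\mathcal J(t;p_1,p_2)=\mathbb E\exp\Big[-p_1\Big(1-\Big|\frac1{|U|}\int_Ue^{it(\delta_y,\sigma_2)}dy\Big|^2\Big)\Big]. \tag{22}$$
Two uses of $x^p\le e^{-p(1-x)}$ give $\Theta^4\le\mathcal J(t;p,p)$.

For positive integers $k$ we have $1-\cos k\xi\le k^2(1-\cos\xi)$, and hence $\mathcal J(t;p_1,p_2)\le\mathcal J(kt;p_1/k^2,p_2)$. Let $q'$ be the exponent conjugate to the $q$ of Lemma 1, and set
$$p_1=L^{2+(2+12\alpha)q'},\qquad p_2=L^2,\qquad t'=t\,\big\lfloor\sqrt{p/p_1}\big\rfloor\big\lfloor\sqrt{p/p_2}\big\rfloor .$$
Then $\Theta^4\le\mathcal J(t';p_1,p_2)$. For large $A'$ we have $p\ge p_1$, and
$$\upsilon:=|t'|\Lambda\ge c\,\epsilon^{\rho/(1+\rho)-\gamma}(p_1p_2)^{-1/2}\ge L^{12\alpha+1}.$$
After rescaling $U$ to the unit cube, the phase in (22) at $t'$ is $\varphi=\upsilon\sum_j\pm\beta_h(\cdot-y_j)$, summed over the atoms of $\sigma_2$.

Outside an event of probability $e^{-cL^2}$, there are between $L^2$ and $4L^2$ atoms, and one of them is at distance at least $L^{-3}$ from the others and from the boundary. To see this, reveal the atoms in turn, and call one *bad* if it falls within $L^{-3}$ of the boundary or of an earlier atom. Each is bad with conditional probability $O(1/L)$. If none is isolated, every good atom has a bad neighbour. Good atoms are separated, so a fixed fraction of all atoms must then be bad. This has probability at most $e^{-cL^2}$.

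Fix a nonzero smooth function $\vartheta$ supported in the unit ball, with $\hat\vartheta\ge0$ and vanishing moments of order less than $\kappa$. Test $\varphi$ against $r^{-D}\vartheta((\cdot-y)/r)$, where $y$ is the isolated atom and $r=L^{-6}$. By (1), that atom contributes in absolute value
$$\upsilon h^{D-2\alpha}\sum_n\lambda_n\hat\vartheta(hrn)\ge c\upsilon r^{2\alpha-D}.$$
By Lemma 1(i), each other atom contributes at most $CL^{-3}\upsilon r^{2\alpha-D}$. Writing $\bar\varphi$ for the mean, we conclude that
$$\|\varphi-\bar\varphi\|_1\ge c\upsilon L^{-12\alpha}\ge cL .$$
Lemma 1(ii) and equivalence of norms on polynomials then give
$$\|\nabla\varphi\|_q\le C\big(\|\varphi-\bar\varphi\|_1+\upsilon L^2\big)\le CL^{2+12\alpha}\|\varphi-\bar\varphi\|_1 .$$

We now use the device of Modica and Mortola. For any real $\theta_0$, the function $g(\xi)=\int_0^\xi|e^{ix}-e^{i\theta_0}|\,dx$ equals $4\xi/\pi+O(1)$. The $L^1$ Poincaré inequality for $g(\varphi)$, followed by Hölder's inequality, yields
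$$\|\varphi-\bar\varphi\|_1\le C+C\|\nabla\varphi\|_q\,\|e^{i\varphi}-e^{i\theta_0}\|_{q'} .$$
So the last norm is at least $cL^{-2-12\alpha}$ for every $\theta_0$. Since $q'\ge2$, this gives $1-|\int e^{i\varphi}|\ge cL^{-(2+12\alpha)q'}$. By (22), $\Theta^4\le2e^{-cL^2}$, which is negligible.

*Step 3: the event $\Omega$.* Take six disjoint closed cubes $U_1,\dots,U_6$, independent of $N$, to be specified below. Let $\Omega$ be the event that each contains a point. If one is empty, testing against a smooth bump in it gives $D_N\ge cN$. Since $Z\ge e^{-\tau\beta(0)/2}$ by Jensen's inequality, $\mathcal F-\mathcal F_\Omega$ is negligible.

It now suffices to prove (21). The integral over $|t|\ge t_0$ is then negligible by Step 2, on taking for $T$ an arbitrarily large power of $N$. On $\Omega$, the law $Q_N$ factors into six independent points, one uniform in each $U_i$, and a remainder $Q'$.

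*Step 4: the case $\alpha\ne1$.* Let $\beta''$ denote the second derivative in the first coordinate. We claim that there are six distinct points with $\det[\beta''(x_i-y_j)]_{i,j\le3}\ne0$.

Suppose not. Border a nonsingular matrix of this type of maximal size by one more row and column. This expresses $\beta''(x-y)$, for generic $y$ and $x\ne y$ near $y$, as a linear combination of the $\beta''(x-y_j)$. So the restriction of $\beta''$ to $K\setminus\{0\}$ extends smoothly to $K$. The distribution $\beta''$ is then a smooth function plus a distribution supported at $0$, and $n_1^2\lambda_n$ is a polynomial plus a rapidly decreasing sequence. Along the first axis it has exact order $|n|^{2-2\alpha}$, with $2-2\alpha<1$. This forces $\alpha=1$, a contradiction.

Let the $U_i$ be small cubes around these six points, and apply Step 1 to the two groups of three. Hörmander's theorem [13] states that an operator on $L^2(\mathbb R^3)$ with kernel $e^{i\sigma\varphi(x,y)}$ times a smooth compactly supported amplitude has norm $O(|\sigma|^{-3/2})$, provided the smooth real phase has nonsingular mixed Hessian on the support. We apply it in the first coordinates, uniformly in the others. This gives $\Theta\le C(|t|\tau/N)^{-3/2}$, and (21) follows.

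*Step 5: the case $\alpha=1$.* Here $\beta(x)=2\pi^2(x^2-|x|+\frac16)$ on $[-1,1]$. Take any six disjoint intervals in $(0,1)$, and fix the other $N-6$ points. Cut the intervals at these points, and further into pieces shorter than a sufficiently high negative power of $N$. This produces $N^C$ boxes. On each, in coordinates $y_j$ measured from its centre,
$$\frac{\tau D_N}2=E_0+\sum_{j=1}^6\big(2\pi^2\tau y_j^2+E_jy_j\big)-\frac{2\pi^2\tau}N\Big(\sum_jy_j\Big)^2,$$
and all terms except $E_0$ are bounded.

In $e^{-zD_N/2}$, represent the real exponential of the last term as a Gaussian average of linear exponentials, and its imaginary exponential as a Fresnel integral. The integral over the box is then bounded by a Gaussian average of
$$N^Ce^{-E_0}|t|^{-1/2}\int d\xi\prod_{j=1}^6\Big|\int g_j(y)\,e^{-2\pi^2i\tau ty^2+i(\xi-tE_j)y}\,dy\Big| .$$
Here the $g_j$ do not depend on $t$, and $\prod_j\|g_j\|_2$ has bounded average.

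Strichartz's inequality [14] states that $\int g(y)e^{-i\sigma y^2+i\xi y}dy$ has norm at most $C\|g\|_2$ in $L^6(d\sigma\,d\xi)$. With Hölder's inequality, it bounds the integral over $|t|\ge T$ by $N^Ce^{-E_0}T^{-1/2}$. As $\tau D_N$ has Lipschitz constant at most $N^C$, the sum of $e^{-E_0}$ over the boxes is at most $N^C$ times the integral of $e^{-\tau D_N/2}$ over the six points. Integration over $Q'$ and division by $Z$ give (21). ∎

## 7 The central limit

We now prove the theorem, with $A=(\rho-1)(A'+1)$. The condition $\epsilon\le L^{-A'}$ then holds for $\tau=1$ and, when $s\to0$, for all $1\le\tau\le2\tau_s$.

By (21), $\mathcal F_\Omega(\cdot,\omega)$ is integrable. So the measure $\mathbb E[1_\Omega\,e^{i\omega Y_\tau-\tau D_N/2};D_N\in ds]$ has a continuous density. For $s<cN$ the indicator has no effect. Fourier inversion gives
$$\langle e^{i\omega Y_\tau}\rangle_s=\frac{\int e^{it\tau s/2}\mathcal F_\Omega(t,\omega)\,dt}{\int e^{it\tau s/2}\mathcal F_\Omega(t,0)\,dt}, \tag{23}$$
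provided the denominator is nonzero, as we show below. The proof of (21) does not use the size of $\omega$. The right side is therefore defined and continuous for all real $\omega$, and Lévy's continuity theorem gives the existence of the law. By Proposition 6, with negligible error in each integral, we may replace $\mathcal F_\Omega$ by $\mathcal F$ and restrict to $|t|\le t_0$.

Put $m=\tau^{1/\rho}$ and $c_n=\tau\lambda_n/(1+\tau\lambda_n)$. Then $\sum_nc_n^2\asymp m$, and
$$\tau S(z)=\sum_n\frac{c_n}{1+itc_n},\qquad\tau\operatorname{Im}S(z)=-t\sum_n\frac{c_n^2}{1+t^2c_n^2}.$$
Counting the modes with $|n|^{2\alpha}\le\tau\max(1,|t|)$ shows that the last expression has modulus at least $cm\min(|t|,|t|^{1/\rho-1})$. The contribution of $R(z)/z$ to $\tau\operatorname{Im}\tilde S$ is smaller by a factor $O(1/L)$. For $|t|\le1$ this uses Cauchy's estimate and the reality of $R(\tau)$. So (13) is a damped equation in both directions from $t=0$, and its solution satisfies
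$$e^{it\tau s/2}\mathcal F(t,0)=E(t)+O(N^{-\infty}),\qquad E(t)=\exp\Big(-\frac{i\tau}2\int_0^t\big(\tilde S(\tau+i\tau t')-s\big)dt'\Big),$$
with
$$|E(t)|\le\exp\big(-cm\min(t^2,|t|^{1/\rho})\big). \tag{24}$$

Suppose first that $s_0>0$, and take $\tau=1$. Then $R\to0$ locally uniformly, and $\Psi_1\to0$ for fixed $f$. By (14), (24) and dominated convergence, (23) tends to $\Phi_{s_0}(\omega/\sqrt{B(1)})$. The limiting denominator is a positive multiple of the density at $s_0$ of $\sum_n\lambda_ng_n^2$, with $g_n$ independent standard Gaussians. This density is positive on $(0,\infty)$. That proves (d).

Now let $s\to0$. On the real axis $-\tau S'(\tau)\asymp S(\tau)$ and $\tilde S=S\,(1+O(1/L))$. By the intermediate value theorem we can choose $\tau=\tau_s(1+O(1/L))$ with $\tilde S(\tau)=s$. Then $m\to\infty$, and
$$E\Big(y\Big/\sqrt{\textstyle\sum_nc_n^2}\Big)\to e^{-y^2/4}\quad\text{for each fixed }y .$$
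Together with (24), this gives, for the integrals over $|t|\le t_0$,
$$\Big|\int E\Big|\ge cm^{-1/2},\qquad\int|E|\le Cm^{-1/2},\qquad\int|tE|\le Cm^{-1}.$$
Since $|B(z)/B(\tau)-1|\le\min(1,|t|)$, Eqs. (14) and (23) yield
$$\langle e^{i\omega Y_\tau}\rangle_s=e^{-\omega^2/2+\Psi_\tau(\omega)}\Big(1+O\big(\omega^2(m^{-1/2}+L^{-1})\big)\Big)+O(N^{-\infty}). \tag{25}$$

Uniformly in $f$, we have $B(\tau)/B(\tau_s)\to1$ and $\|f_\tau-f_{\tau_s}\|_2=o(\sqrt{B(\tau_s)})$. Moreover $\Psi$ is Lipschitz in $\sqrt N\phi$ on bounded subsets of $L^2$. So (25) implies (6). The same calculation with $R=\Psi=0$ gives the limit of $\Phi_s$. This proves (b).

For (a), take $f=\cos2\pi n\cdot x$. Uniformly in $n$ we have $|Y_\tau|\le N^C$ and $|\Psi_\tau(\omega)|\le C|\omega|^3$. Take the real part of (25), with $\omega$ a sufficiently high negative power of $N$. This gives $\langle Y_\tau^2\rangle_s\to1$, that is, $N\Xi_n(1+\tau\lambda_n)\to1$ uniformly in $n$. Now use (3).

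For (c), the bound $|\Psi_\tau|\le N\int\min(\phi^2,|\phi|^3)$ shows that (7) implies $\Psi_\tau\to0$. Conversely, by (6) a standard Gaussian limit forces
$$\operatorname{Re}\Psi_\tau(1)=N\int\big(\cos\phi-1+\tfrac12\phi^2\big)\to0 .$$
The integrand is non-negative, and it is at least $c_\delta\phi^2$ where $|\phi|>\delta$. This gives (7) and completes the proof. ∎

## 8 A simple model: one dimension

For $D=1$ and $\lambda_n=n^{-2}$ we have $\tau_s\sim\pi^2/s^2$. Throughout the range $(\log N)^A/N\le s\to0$, Eq. (5) reads
$$N\langle\eta^2\rangle_s\sim\sum_n\frac{|v_n|^2}{1+\pi^2/(n^2s^2)} .$$

For a single mode of frequency $k$ and variance $V$, we have $|f_\tau|\le C\sqrt{B(\tau)}$, so (7) holds. The error is asymptotically Gaussian, and $N\langle\eta^2\rangle_s\sim V/(1+\pi^2/k^2s^2)$, however $k$ varies with $N$.

If $|v_n|^2=\lambda_n$, then $B(\tau_s)=s$. Condition (7) is checked in the next section, so $\eta\sqrt{N/s}$ tends to a standard Gaussian.

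These are the two laws found by a saddle-point argument in [1]. They remain valid almost down to the discrepancy $\pi^2/3N$ of equidistant points.

## 9 More realistic models: any dimension

We verify (7) for three classes of fixed integrands, along every admissible sequence $s\to0$. We write $\tau=\tau_s$, $B=B(\tau)$ and $n_0=\tau^{1/2\alpha}$, so that $n_0^D/N\to0$.

*Smooth integrands.* Suppose $F=\sum_n|v_n|^2/\lambda_n<\infty$. By dominated convergence, $\tau B\to F$ and $\tau\|f_\tau\|_2^2\to0$. So (7) holds, and the error is asymptotically Gaussian with variance $F/(N\tau_s)$. At the lower end of the range of $s$, its width is $N^{-1/2-\alpha/D}$ times a power of $\log N$.

*Power-law spectra.* Suppose $|v_n|\asymp|n|^{-r}$ with $D/2<r\le\alpha+D/2$; larger $r$ belongs to the previous class. Then $B\ge cn_0^{D-2r}$. For $p>2$ close to 2, the Hausdorff–Young inequality gives $\|f_\tau\|_p\le Cn_0^{D-D/p-r}$. Hence
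$$\frac{\|f_\tau\|_p^p}{B^{p/2}N^{p/2-1}}\le C\,(n_0^D/N)^{p/2-1}\to0,$$
which implies (7).

*Indicator functions.* Let $f$ be the indicator of any measurable set of volume strictly between 0 and 1. By Lemma 1(iii), $f_\tau=f-J_1-\Gamma_\tau*f$ is uniformly bounded. It therefore suffices to show that $NB\to\infty$.

Fix $n$ with $v_n\ne0$, and take $y$ parallel to $n$ with $|y|=1/n_0$. Let $j\ge\alpha$ be a power of two, and write $\Delta_yf=f(\cdot+y)-f$. The integer-valued functions $\Delta_y^jf$ and $\Delta_{jy}f$ agree modulo 2. So
$$B\ge c\|\Delta_y^jf\|_2^2\ge c\|\Delta_{jy}f\|_1\ge c\,|v_n|\,|e_n(jy)-1|\ge c_f/n_0,$$
and $NB\to\infty$.

For each of these classes, parts (b)–(d) and a subsequence argument show that the master formula is valid uniformly in $s$. That is, $\langle e^{iy\sqrt N\eta}\rangle_s-\Phi_s(y)\to0$ on the natural scale of $y$, for all $s$ between $N^{1-\rho}(\log N)^A$ and any fixed constant.

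Square integrability alone is not enough once $s\to0$. Given any admissible sequence $s_N\to0$, put $f=\sum_jg_j/j!$. Here $g_j$ has mean zero, unit $L^2$ norm and support of measure $N_j^{-2}$. Since $B\to0$ for every fixed integrand, we can choose $N_j$ so large that, at $N=N_j$, the sum of the first $j-1$ terms has $\sqrt B\le1/(j+1)!$. At that $N$, the value of $B$ for $g_j$ is
$$1-O\big(\|\Gamma_\tau\|_\infty\|g_j\|_1^2\big)=1-o(1).$$
As $\sqrt B$ is a seminorm bounded by the $L^2$ norm, $f$ has $\sqrt B\sim1/j!$. But with probability at least $1-1/N_j$, no point meets the support of $g_j$. By (5), the other terms contribute $o(1)$ to $Y_\tau$ in mean square. So $Y_\tau\to0$ in probability along $N_j$, while the master formula predicts a standard Gaussian.

## 10 Conclusions and outlook

For power-law strengths in any dimension, we have determined the error distribution over point sets of exactly prescribed discrepancy, down to within a power of $\log N$ of the minimum. The saddle-point variance of [4] is asymptotically correct for all square-integrable integrands at once. The master formula of [1] holds at fixed discrepancy. For vanishing discrepancy it holds, and is Gaussian, exactly under condition (7); otherwise it must be replaced by (6).

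Two questions remain open. We have not optimized the exponent $A$, and we make no claim in the logarithmic window above the bound (2). Also, our proof does not cover all the strengths treated formally in [1]. Product strengths, for instance, lack the local polynomial approximation on which Lemma 3 rests.
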